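# The Price of Federation for Private Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated social network, no party sees all the links. We determine what this costs when learning a hierarchical cluster tree under edge differential privacy. We measure the worst-case additive loss in Dasgupta's objective on the link weights and place no limit on computation. A trusted curator achieves loss $O(n^2\log n/\epsilon)$ on $n$ users. We prove that for weighted graphs, $\epsilon\le1$ and $\delta$ at most a small constant times $\epsilon$, the optimal loss under local $(\epsilon,\delta)$-privacy is $\Theta(n^{5/2}/\epsilon)$. One round of Laplace noise attains it, and no amount of interaction does better. The lower bound holds even if the users are split between just two servers, each trusted by its own users. On unweighted graphs the loss is $\Omega(n^{5/2})$ for every fixed $\epsilon$, however large, and a small enough constant $\delta$. We also give a trade-off between additive and small multiplicative error for the maximization objective, and a tight $\Theta(n^{3/2})$ bound for maximum cut and minimum bisection at fixed $\epsilon$.

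## 1 Introduction

Federated networks keep social links on user devices or on independently operated servers. Services built on them still need to know the community structure. A *hierarchical cluster tree* (HCT) records that structure at every scale, and a differentially private HCT can be published once and queried freely.

Kolluri, Baluta and Saxena [20] began the study of HCTs under local differential privacy (LDP). The centralized method of the time sampled a tree from a Boltzmann distribution by a long adaptive search [24]. They argued that repeating this search locally would exhaust the privacy budget. Their protocol therefore queries each user once and optimizes Dasgupta's objective [9] at the aggregator.

Their argument concerns one search procedure. It leaves room for a better one, and interaction is known to give polynomial gains for other locally private graph tasks [6]. This raises the question: *can an interactive federated protocol learn trees as good as those of a trusted curator?*

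We show that it cannot. The table gives the worst-case expected additive loss on weighted graphs for $\epsilon\le1$.

| Setup | Upper bound | Lower bound |
|---|---|---|
| Trusted curator | $O(n^2\log n/\epsilon)$ [17] | $\Omega(n^2/\epsilon)$ [10, 17, 18] |
| Two servers | $O(n^{5/2}/\epsilon)$, one round | $\Omega(n^{5/2}/\epsilon)$, any number of rounds (**new**) |
| Local | $O(n^{5/2}/\epsilon)$, one round | $\Omega(n^{5/2}/\epsilon)$, any number of rounds (**new**) |

Our contributions are as follows.

- ***Conceptual.*** In the worst case, dividing a network between two servers costs as much as dividing it among all its users. Querying each user once is optimal up to a constant factor (Theorems 1 and 3).
- ***Technical.*** The lower bound covers arbitrary interaction and approximate privacy with small $\delta$. It holds on unweighted graphs at every fixed $\epsilon$. For the maximization objective on weighted graphs with $\epsilon\le 1$, allowing a factor $1-\gamma$ with $\gamma$ small still forces additive loss $\Omega(\epsilon^{-1}n^2\min\{\sqrt n,1/\gamma\})$. For two servers and inverse-polynomial $\delta$, this is tight up to logarithms (Theorems 2 and 3).
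- ***Application.*** At fixed $\epsilon$ and small $\delta$, finding a maximum cut or a minimum bisection has optimal loss $\Theta(n^{3/2})$ with two servers or locally. A curator achieves $O(n)$ (Section 6).

These results concern Dasgupta's objective on the links themselves, as in [10, 17, 18]. They do not concern the degree-vector dissimilarity of [20] or the likelihood of [24]. Privacy is information-theoretic throughout.

## 2 Motivation & Problem

### 2.1 Motivating Example

Two servers host the users of one network and want a joint HCT for recommendations. Both can see the links that run between them. Neither will reveal the links among its own users. They can exchange as many privatized messages as they like.

Each server could run the best centralized algorithm on its half, so one might expect nearly centralized accuracy. The difficulty is that each half may have exponentially many good clusterings, while only a few pairs of them fit together. We show that finding such a pair can require more information than privacy permits.

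### 2.2 Problem Setup

A graph $G$ assigns a weight $G_{uv}\ge0$ to each pair of $n$ users. It is *simple* if all weights are $0$ or $1$. Two graphs are *neighbors* if they differ on one pair, by at most $1$.

In a *two-server protocol*, the users are publicly split between two servers. Each server knows the weights of all pairs that include one of its users. The servers exchange messages for any number of rounds, using public and private coins. The *transcript* $\Pi$ consists of the messages and the public coins, and the output is a function of $\Pi$. The protocol is *$(\epsilon,\delta)$-private* if, for all neighbors $G,G'$ and events $\mathcal E$,
$$\Pr[\Pi(G)\in\mathcal E]\le e^\epsilon\Pr[\Pi(G')\in\mathcal E]+\delta .$$

In the local model [11, 22], each user knows only its own links, and the same condition is imposed on the transcript seen by the aggregator. Two servers can simulate any local protocol under any split. Our lower bounds therefore apply to fully interactive LDP.

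## 3 Hierarchical Cluster Trees

An HCT is a rooted full binary tree $T$ whose leaves are the users. Let $|T[u\vee v]|$ be the number of leaves below the least common ancestor of $u$ and $v$. Dasgupta's objective is
$$\mathcal C_G(T)=\sum_{\{u,v\}}G_{uv}\,|T[u\vee v]| .$$
It is maximized when the weights are dissimilarities [7, 20] and minimized when they are similarities [9]. The *loss* of $T$ is the absolute difference between $\mathcal C_G(T)$ and the optimum.

All trees have the same value on a clique [9]. Complementing a simple graph therefore exchanges the two versions and preserves the loss. We work with maximization and write $\mathrm{OPT}(G)$ for the maximum.

For an assignment $\sigma$ of signs to the users, let $\mathrm{cut}_G(\sigma)$ be the total weight of pairs with different signs. We use a version of the known decomposition of the objective into cuts [1].

**Lemma 1.** *For each tree $T$ on $n$ leaves there is a random assignment $\sigma$ with $\mathcal C_G(T)=2n\,\mathbb E\,\mathrm{cut}_G(\sigma)$ for all real weights $G$.*

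### 3.1 Learning an HCT in the Centralized Setup

One link changes $\mathcal C_G(T)$ by at most $n$, and there are $e^{O(n\log n)}$ trees. Sampling $T$ with probability proportional to $\exp(\epsilon\,\mathcal C_G(T)/2n)$ is thus $(\epsilon,0)$-private. Its loss is $O(n^2\log n/\epsilon)$, in expectation and with high probability [17].

### 3.2 Challenges: from a Curator to Two Servers

No argument that also applies to a curator can prove a bound above $n^2\log n/\epsilon$. In particular, lower bounds for releasing *all* cuts [12, 13] do not help.

Counting communication is not enough either. At $\epsilon=1$, a protocol can reveal a constant fraction of the entropy of a dense random graph. Moreover, when $\delta>0$, a server can privately reveal its entire input if the possible inputs are far apart. We need an instance in which the secret links are independent and each carries much more than $\epsilon$ nats of useful information.

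## 4 Our Construction

### 4.1 Key Insights

First, we store many independent Gaussian vectors in each server's links, in such a way that a cut can select any one of them. Each link is shared by $s$ groups of vectors. For $s$ large compared with $\epsilon$, a private transcript says little about a typical vector.

Second, we correlate one vector of the first server with one of the second, through a noisy codeword. Each server's own distribution is unchanged. Detecting the correlation requires a linear amount of information about those two vectors.

Third, public links make every good cut respect the code. The planted pair then gives a cut that is better by order $n^{3/2}$ than anything available without it. A complete bipartite graph turns this into a gap of order $n^{5/2}$ between trees.

### 4.2 The Secret Links

**Parameters.** Let $E_q$ be the expected maximum of $q$ independent standard normals. Since $E_q\sim\sqrt{2\ln q}$, we can fix $q=2^\ell\ge2$ with
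$$\sqrt{2/\pi}\,E_q\ge\sqrt{(\ell+2)\ln2}+1 .$$
Put $\theta=2\sqrt{2q(\ell+2)\ln2}$ and $\nu=1/(8q\ell)$. The integer $s$ will be a large constant depending on $\epsilon$. For a large power of two $M$, put
$$m=12\cdot2^sM,\qquad k=\ell m,\qquad r=2qm,\qquad U=m\sqrt M .$$
The notation $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $M\to\infty$ with the other constants fixed.

Gallager [14] proved that regular low-density parity-check codes with three checks per bit have linear distance. So there is an absolute $\beta>0$ such that, for large $M$, some $A\in\mathbb F_2^{k\times m/4}$ has the following properties. It has three ones per row and $12\ell$ per column, and every nonzero $u$ with $A^\top u=0$ has weight at least $\beta k$.

**Labels.** Index $r$ coordinates by $(i,\chi,\pm)$, with $i\in[m]$ and $\chi\in\mathbb F_2^\ell$. The $2q$ coordinates with a given $i$ form a *group*. For $a=(a_1,\dots,a_m)\in(\mathbb F_2^\ell)^m=\mathbb F_2^k$, define
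$$y(a)_{(i,\chi,\pm)}=\pm(-1)^{a_i\cdot\chi}.$$
The *label* of $g\in\mathbb R^r$ is the $a$ that maximizes $\langle y(a),g\rangle$. The $q$ patterns on a group are orthogonal. Hence a standard Gaussian $g$ has a uniform label, and the maximum has mean $m\sqrt{2q}\,E_q$.

**Links.** Server $i\in\{1,2\}$ has a set $R_i$ of $r$ *rows* and a set $C_i$ of *columns* $(j,\omega)\in[M]\times\{\pm1\}^s$. It holds a vector $g^i_\kappa\in\mathbb R^r$ for each *key* $\kappa\in[M]\times[s]$. With $\Psi$ a Hadamard matrix of order $M$, set
$$Z^i_{u,j,t}=M^{-1/2}\sum_{j'\in[M]}\Psi_{j'j}\;g^i_{(j',t)}(u).$$
The *address* of $(u,j)$ is $\omega=(\operatorname{sign}Z^i_{u,j,t})_{t\in[s]}$. Row $u$ is linked to the column $(j,\omega)$, for each $j$.

**Distributions.** Under the *null* distribution all vectors are independent standard Gaussians. The addresses are then independent and uniform.

Under the *planted* distribution, choose a uniform key $\kappa$, a uniform $w\in\mathbb F_2^{m/4}$, and $e\in\mathbb F_2^k$ with independent Bernoulli$(\nu)$ bits. Let $a$ be the label of $g^1_\kappa$. Draw $g^2_\kappa$ from the Gaussian conditioned on having label $a+Aw+e$. The other vectors are as before. Since $a$ is uniform, each server's vectors, taken alone, have the null law and are independent of $(\kappa,w,e)$.

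### 4.3 The Public Links

**A circuit for the code.** Consider circuits with $\pm1$ wires. A gate copies a wire, negates a wire, or multiplies three distinct wires. The inputs are the bits of $a$ and $w$, written as signs, and one reference wire.

We want $2r$ gates, identified with $R_1$ and $R_2$, to carry $y(a)$ and $y(a+Aw)$ when the reference is $+1$. Up to sign, each of these values is a product of at most $4\ell$ inputs, and each input occurs in $O(1)$ of them. A chain of copies of the reference supplies missing factors. Thus $O(m)$ gates suffice, with each wire feeding $O(1)$ gates.

Give a gate $x_0=\pm x_1$ the penalty $(x_0\mp x_1)^2$. Give a gate $x_0=x_1x_2x_3$ two new slack variables $x_4,x_5\in\{\pm1\}$ and the penalty
$$(x_0+x_1+x_2+x_3-2x_4-2x_5)^2 .$$
A correct gate can be given penalty zero. A *faulty* gate has penalty at least $4$.

Let $X_0$ contain the wires and slack variables outside $R_1\cup R_2$, together with equally many unconstrained padding variables. Put $X=R_1\cup R_2\cup X_0$.

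The total penalty is a constant plus $\sum J_{uv}x_ux_v$, with bounded integer coefficients. Replace each term by $|J_{uv}|$ copies of the constraint $x_ux_v=-\operatorname{sign}J_{uv}$. If $\Phi(x)$ counts the satisfied constraints, the penalty equals $2(\Phi^*-\Phi(x))$ for some $\Phi^*=O(m)$. Hence
$$\Phi(x)\le\Phi^*-2\,\mathrm{faults}(x).\tag{1}$$

Add a copy $u'$ of each $u\in X$. Let $X'$ be the set of copies and $W=X\cup X'$. Call $x\in\{\pm1\}^W$ *valid* if its penalty is zero and $x_{u'}=-x_u$ for all $u\in X$.

**Probes.** A simple graph has no heavy links with which to enforce these constraints. We enforce them statistically.

The multiset $\mathcal F_1$ contains $\{u,v\}$ for each constraint $x_u=x_v$, and $\{u,v'\}$ for each constraint $x_u=-x_v$. Add singletons so that each element of $W$ lies in exactly $\Delta=O(1)$ members, at least one of which is a singleton. Let $\mathcal F_2=\{\{u,u'\}:u\in X\}$.

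Let $\Lambda$ be a large absolute integer and $p=\Lambda^{-3/2}M/m$. Add sets of *probes* $Y_1$ and $Y_2$, of sizes $\Lambda m$ and $2\Delta\Lambda m$. Each probe in $Y_i$ selects each member of $\mathcal F_i$ independently with probability $p$.

- A probe in $Y_1$ is linked to the union of its selected members.
- A probe in $Y_2$ is linked to the symmetric difference of that union and $X'$.

These choices are independent of the secret links and are made public.

**The graph $H$.** Turn each of the eight *blocks* $R_1,R_2,X_0,X',Y_1,Y_2,C_1,C_2$ into a clique. All blocks have even size. The result is a simple graph $H$ on $d=\Theta(m)$ vertices. Server 1 hosts $R_1\cup C_1$ and server 2 hosts the rest. Only the links between $R_i$ and $C_i$ are secret.

Let $\bar H=\mathbb EH$ and $D=H-\bar H$. The weight in $\bar H$ of a pair depends only on its two blocks. These weights form an $8\times8$ matrix $P$ with unit diagonal. Define the *score* of an assignment by
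$$Q(\sigma)=-\sum_{\{u,v\}}D_{uv}\sigma_u\sigma_v .$$
If $\mu(\sigma)\in\mathbb Z^8$ lists the sums of $\sigma$ over the blocks, then
$$\mathrm{cut}_H(\sigma)=c_H-\tfrac14\mu(\sigma)^\top P\mu(\sigma)+\tfrac12Q(\sigma),\tag{2}$$
where $c_H$ does not depend on $\sigma$. Call $\sigma$ *balanced* if $\mu(\sigma)=0$. Let $Q^*$ be the largest score of a balanced assignment.

Write $\sigma=x$ on $W$ and $\sigma=-z$ on the probes and columns. Then $Q=\sum D_{uv}x_uz_v=Q_{\rm sec}+Q_{\rm pub}$. The first part sums over columns $v$ and the second over probes $v$.

### 4.4 From Cuts to Trees

Take $h$ independent planted copies $H_1,\dots,H_h$, with total vertex set $S$. Add two *anchor* sets $B_+,B_-$ of size $L$, hosted by server 2. Join each vertex of $B_+$ to each vertex of $B_-$ with weight $1/h$. Call the disjoint union $G$. It has $n=2L+hd$ vertices and is simple when $h=1$.

## 5 Theoretical Bounds on Utility Loss

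We state the results and the lemmas behind them here. The proofs are in Appendix A.

### 5.1 Utility Loss: Arbitrary Protocols

**Theorem 1.** *The following hold for both the maximization and the minimization version, under a suitable split of the users.*

*(a) For every $\epsilon>0$ there are $c,\delta_0>0$ such that, for all large $n$, every $(\epsilon,\delta_0)$-private two-server protocol has loss at least $cn^{5/2}$ with probability at least $0.9$ on some simple graph.*

*(b) There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$, $0<\epsilon\le1$ and $\delta\le c\epsilon$, every $(\epsilon,\delta)$-private two-server protocol has loss at least $cn^{5/2}/\epsilon$ with probability at least $0.9$ on some weighted graph.*

In particular, on some graph the output of any such protocol is at total variation distance at least $0.9-o(1)$ from the Boltzmann distribution of Section 3.1.

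**Theorem 2.** *There are absolute constants $c,\gamma_0,n_0>0$ with the following property. Let $n\ge n_0$, $0<\epsilon\le1$, $\delta\le c\epsilon$ and $0\le\gamma\le\gamma_0$. Under a suitable split, every $(\epsilon,\delta)$-private two-server protocol with $\mathbb E\,\mathcal C_G(T)\ge(1-\gamma)\mathrm{OPT}(G)-\alpha$ on all weighted graphs has*
$$\alpha\ge c\,\frac{n^2}{\epsilon}\min\{\sqrt n,\,1/\gamma\}.$$

Both theorems rest on a gap for the score.

**Proposition 2.** *For every $\epsilon>0$ there are $s$ and $\delta_0>0$ such that the following holds for large $M$. Let an $(\epsilon,\delta_0)$-private protocol output an assignment $\hat\sigma$ for a planted $H$. Then $Q^*-Q(\hat\sigma)$ is at least $U$ with probability at least $0.94$, and has mean at least $U/2$.*

We first control the block structure and the noise. Define
$$\mathrm{disc}(H)=\max_{I,J\neq\emptyset}\frac{\bigl|\sum_{u\in I,v\in J}D_{uv}\bigr|}{\sqrt{d\,|I|\,|J|}} .$$
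Then $|\mathrm{cut}_D(\sigma)|\le\mathrm{disc}(H)\,d^{3/2}$. Also, changing $f$ signs changes $Q$ by $O(\mathrm{disc}(H)\,d\sqrt f)$.

**Lemma 3.** *For large $s$, $\mu^\top P\mu\ge\frac p2\|\mu\|_2^2$ for all $\mu$. Under either distribution, $\mathrm{disc}(H)=O(1)$ with probability $1-e^{-d}$, and in expectation.*

The next two lemmas show that planting raises the best score.

**Lemma 4.** *There are absolute constants $K\ge\theta$ and $\eta>0$ such that:*

1. *Under either distribution, with probability at least $1-2^{-m}$, every assignment has $Q_{\rm sec}\le KU$.*
2. *Under the null, with probability at least $1-2^{-m}$, every assignment with at most $\eta m$ faults has $Q_{\rm sec}\le\theta U$.*
3. *Under the planted distribution, with probability $1-o(1)$, some valid $x$ and some column signs give $Q_{\rm sec}\ge(\theta+\frac{13}4)U$. They are balanced on the six non-probe blocks and independent of the probes.*

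**Lemma 5.** *For a suitable $\Lambda$ and large $M$ there is a number $0\le\Gamma^*=O(U)$ such that:*

1. *With probability at least $1-2^{-m}$, every assignment has $Q_{\rm pub}\le\Gamma^*+U/2$, and those with more than $\eta m$ faults have $Q_{\rm pub}\le\Gamma^*+U/2-KU$.*
2. *For each valid $x$, with probability $1-o(1)$, some probe signs with block sums $o(m)$ give $Q_{\rm pub}\ge\Gamma^*-U/2$.*

A private protocol cannot detect the planting.

**Lemma 6.** *Fix $\epsilon,\zeta>0$. Let $s$ be large in terms of $\epsilon$ and $\zeta$, let $\delta\le1/(2s(1+e^\epsilon))$, and let $M$ be large. For every $(\epsilon,\delta)$-private protocol, the joint laws of the public links and the transcript under the two distributions are within total variation distance $\zeta$.*

Finally, a good tree for $G$ yields good scores on the copies.

**Lemma 7.** *Let $L\ge\Lambda'hd$ with $\Lambda'\ge200$. There are a map $T\mapsto(\sigma_1,\dots,\sigma_h)$ and numbers $\lambda_i\ge0$, neither depending on the random links, such that $\sum_i\lambda_i=O(hd^{3/2}(p\Lambda')^{-1/4})$ and, for every tree $T$,*
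$$\mathrm{OPT}(G)-\mathcal C_G(T)\ge\frac L2\sum_{i=1}^h\bigl(Q_i^*-Q_i(\sigma_i)-\lambda_i\,\mathrm{disc}(H_i)-d\bigr).$$

### 5.2 Utility Loss: One Round

The matching upper bounds follow from known mechanisms [12, 15] and Lemma 1.

**Theorem 3.** *(a) For every $\epsilon>0$, a one-round $(\epsilon,0)$-private local protocol has expected loss $O(n^{5/2}/\epsilon)$ on all weighted graphs, for either version.*

*(b) For $0<\epsilon\le1$, $0<\delta<1/10$ and $0<\gamma\le1/4$, a one-round $(\epsilon,\delta)$-private two-server protocol achieves*
$$\mathbb E\,\mathcal C_G(T)\ge(1-\gamma)\mathrm{OPT}(G)-O\Bigl(\frac{n^2}{\epsilon\gamma}\log^7\frac n{\epsilon\delta\gamma}\Bigr).$$

## 6 Application: Cuts and Bisections

**Corollary 8.** *For every fixed $\epsilon>0$ and small enough constant $\delta\ge0$, the optimal worst-case expected loss for finding a maximum cut of a simple graph is $\Theta(n^{3/2})$. This holds in the local model and for two servers under a worst-case split. The same is true for minimum bisection, with $n$ even.*

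*Proof.* Take the largest $H$ with $d\le n$ and pad it with isolated vertices. By (2), Lemma 3 and Proposition 2, the protocol's cut is smaller than the best balanced cut of $H$ by at least $U/4=\Omega(n^{3/2})$ in expectation. A balanced cut extends to a bisection, so the bound also holds for maximum bisection. Complementing gives minimum bisection. The upper bound is (3) in Appendix A.1. ∎

A curator has loss $O(n/\epsilon)$ for both problems, by the exponential mechanism over at most $2^n$ cuts.

## 7 Related Work

**Private HCTs.** Xiao, Chen and Tan [24] and Kolluri et al. [20] gave the first centralized and local methods, respectively. Imola et al. [17] proved the centralized bounds in our table. Deng et al. [10] and Imola, Pagh and Retschmeier [18] extended the $\Omega(n^2/\epsilon)$ bound to private weights and to approximate privacy. We know of no earlier bound of higher order for interactive federated protocols.

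**Private cuts.** Releasing all cuts requires error of order $n^{3/2}$ even centrally [13]. Eliáš et al. [12] give nearly tight bounds for that task with multiplicative error, and derive an efficient centralized HCT algorithm. Our bounds have the same shape as theirs but apply to finding a single good solution, which a curator can do far more accurately.

**Interactive local privacy.** Local and central privacy were separated for learning in [19]. In a graph, every link is known to two users, which complicates such arguments. Eden et al. [11] and Chen and Peng [6] prove interactive lower bounds for estimating subgraph counts.

**Techniques.** Two-party differential privacy and its connection to information cost are due to McGregor et al. [21]. Dividing information among independent instances follows [2], and measuring it under a null distribution is related to [3, 8]. The fact that a noisy code with large dual distance fools product tests appears in Haramaty, Lee and Viola [16]; Lemma 6 uses an elementary two-party form of it. Quadratic penalties for gates are standard. Chatziafratis, Gupta and Lee [4] gave a constant-gap hardness reduction for the dissimilarity objective, whereas our reduction must preserve a relative gap of order $n^{-1/2}$.

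## 8 Conclusion & Future Work

For worst-case additive loss, a trusted curator is better than any federated protocol by a factor of order at least $\sqrt n/\log n$. The gap appears as soon as the network has two owners, and interaction does not close it.

Our constants are small and our instances are artificial, so the results do not predict accuracy on real networks. We have not determined the dependence on $\epsilon$ for simple graphs, or the multiplicative trade-off for the minimization version. The corresponding question for the likelihood of [24] also remains open.

## A Appendix: Proofs

### A.1 Lemma 1 and Theorem 3

*Proof of Lemma 1.* Choose $t\in\{0,\dots,n-1\}$ uniformly. Give independent uniform signs to the maximal subtrees with at most $\max\{t,1\}$ leaves. Two leaves lie in different such subtrees exactly when $|T[u\vee v]|>t$. So they are cut with probability $|T[u\vee v]|/(2n)$. ∎

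*Proof of Theorem 3.* (a) One endpoint of each pair reports its weight plus $\mathrm{Lap}(1/\epsilon)$ noise $N_{uv}$. The aggregator returns an optimal tree for the noisy weights. For $|t|\le\epsilon/2$ we have $\mathbb Ee^{tN_{uv}}\le e^{2t^2/\epsilon^2}$. Taking $t=\epsilon/(2\sqrt n)$ gives
$$\mathbb E\max_\sigma|\mathrm{cut}_N(\sigma)|\le\frac{(n+1)\ln2+n^2t^2/\epsilon^2}{t}=O(n^{3/2}/\epsilon).\tag{3}$$
By Lemma 1, the expected loss is at most $4n$ times this.

(b) We use [12, Theorem 1]. For $0<\gamma'\le1/4$, $0<\epsilon\le1$ and $0<\delta,\beta'<1/10$, it gives an $(\epsilon,\delta)$-private release of a weighted graph. With probability $1-\beta'$, every cut is preserved up to relative error $\gamma'$ and additive error $b=O\bigl(\frac n{\gamma'\epsilon}\log^7\frac n{\delta\beta'\gamma'\epsilon}\bigr)$.

Assign each pair to one server that knows it. Each server releases its pairs with $\gamma'=\beta'=\gamma/4$, and the output is an optimal tree for the sum. By Lemma 1, with probability $1-\gamma/2$ every tree's value is preserved up to relative error $\gamma/4$ and additive error $4nb$. On that event the output has value at least $(1-\gamma/2)\mathrm{OPT}-8nb$. Values are nonnegative, so the claim follows. ∎

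### A.2 Proof of Lemma 3

We have $P_{X'Y_2}=1-p$. Every other off-diagonal entry is at most $\Delta p$, except $P_{R_iC_i}=2^{-s}$.

Let $\xi_1$ be the norm of $(\mu_{X'},\mu_{Y_2})$, and let $\xi_2$ be the norm of the other six coordinates. The first two coordinates contribute at least $p\xi_1^2$ to $\mu^\top P\mu$. For large $s$, the other six contribute at least $\xi_2^2/2$. The cross terms are at least $-O(p)\xi_1\xi_2\ge-\frac p2\xi_1^2-O(p)\xi_2^2$. Since $p\to0$ as $s$ grows, the first claim follows.

Color $W$ with $O(1)$ colors so that two elements in a common member of $\mathcal F_1$ or $\mathcal F_2$ get different colors. The links from one color class to the probes are then independent. So are the addresses of one server, under either distribution.

Hence $\sum_{u\in I,v\in J}D_{uv}$ splits into $O(1)$ sums, each of at most $|I||J|$ independent centered terms in $[-1,1]$. For secret links, we take one term per address. Hoeffding's inequality and a union bound over $4^d$ pairs $(I,J)$ give the tail bound. The mean is bounded because $\mathrm{disc}(H)\le\sqrt d$ always. ∎

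### A.3 Proof of Lemma 4

For a fixed assignment, the address $\omega$ of $(u,j)$ contributes
$$x_u\Bigl(z_{(j,\omega)}-2^{-s}\sum_{\omega'}z_{(j,\omega')}\Bigr)$$
to $Q_{\rm sec}$. This is centered and lies in an interval of length $2$.

**Part 1.** Each server has $rM$ independent terms and $2^{O(m)}$ assignments to its rows and columns. Apply Hoeffding's inequality and a union bound to each server separately.

**Part 2.** Under the null, all $2rM$ terms are independent, so
$$\Pr[Q_{\rm sec}>\theta U]\le\exp\bigl(-\theta^2U^2/(4rM)\bigr)=2^{-(\ell+2)m}.$$
The row signs are determined by the inputs of the circuit and the set of faulty gates. Choose $\eta$ so that there are at most $2^{m/4}$ sets of at most $\eta m$ gates. There are $\ell m+m/4+1$ inputs and $m/6$ columns. So at most $2^{(\ell+1)m}$ assignments to rows and columns need to be considered, and a union bound finishes this part.

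**Part 3.** Evaluate the circuit on $(a,w)$ with reference $+1$, and extend the result to a valid $x$. The rows are balanced by the definition of $y$. Choose the padding to balance $X_0$; then $X'$ is balanced too.

For the planted key $\kappa=(\kappa_1,\kappa_2)$, give column $(j,\omega)$ the sign $\Psi_{\kappa_1j}\,\omega_{\kappa_2}$. These signs sum to zero for each $j$. Dropping the server index, one server contributes $\sum_ux_uS_u$, where
$$S_u=\sum_j\Psi_{\kappa_1j}\operatorname{sign}Z_{u,j,\kappa_2},\qquad\mathbb ES_u^2=M .$$

Given $g=g_\kappa$, the variable $\Psi_{\kappa_1j}Z_{u,j,\kappa_2}$ is normal with mean $g(u)/\sqrt M$ and variance $1-1/M$. Expanding the normal distribution function gives
$$\mathbb E[S_u\mid g]=\sqrt{2M/\pi}\;g(u)+O\bigl((|g(u)|+|g(u)|^3)/\sqrt M\bigr).$$
If the rows carry $y$ of the label of $g$, the expected contribution is therefore
$$\sqrt{2/\pi}\,\sqrt{2q}\,E_q\,U-o(U)\ge(\theta/2+2)U-o(U).$$

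This is the case for server 1. For server 2, the rows differ from this choice only on groups with $e_i\ne0$. Each group is affected with probability at most $\ell\nu$, independently of that server's vectors. The expected decrease is at most $2\ell\nu r\sqrt M=U/2$. Thus $\mathbb EQ_{\rm sec}\ge(\theta+\frac72)U-o(U)$.

Given $\kappa$, each server's contribution is a sum of $m$ independent group terms, each of variance $O(M)$. Its variance is $O(U^2/m)$, and Chebyshev's inequality completes the proof. ∎

### A.4 Proof of Lemma 5

In this proof the hidden constants do not depend on $\Lambda$, until $\Lambda$ is fixed at the end. Fix $x$. For a probe $v$ put $F_v=\sum_uD_{uv}x_u$. Then $Q_{\rm pub}=\sum_vz_vF_v\le\sum_v|F_v|$.

**One probe.** Let $\xi_E$ indicate that $v$ selects the member $E$. Put $c_E=\sum_{u\in E}x_u$ for $E\in\mathcal F_1$, and $c_{\{u,u'\}}=x_u-x_{u'}$ for members of $\mathcal F_2$. For $v\in Y_i$ define
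$$F_v^0=\sum_{E\in\mathcal F_i}(\xi_E-p)c_E,\qquad V_i(x)=\sum_{E\in\mathcal F_i}c_E^2 .$$
For $v\in Y_2$ we have $F_v=F_v^0$.

For $v\in Y_1$, let $n_u$ count the selected members containing $u$. Then $F_v^0-F_v$ is the centered version of $\sum_ux_u(n_u-1)_+$. Each term has second moment $O(p^2)$ and is independent of all but $O(1)$ others. So $\mathbb E|F_v-F_v^0|=O(p\sqrt m)$.

A sum of independent centered terms bounded by $2$ is within Wasserstein distance $O(1)$ of the normal law with the same variance [5]. Therefore $\mathbb E|F_v^0|=\sqrt{2p(1-p)V_i(x)/\pi}+O(1)$. Define
$$\Gamma(x)=\sqrt{2p(1-p)/\pi}\,\Bigl(|Y_1|\sqrt{V_1(x)}+|Y_2|\sqrt{V_2(x)}\Bigr).$$
Both $\sum_v\mathbb E|F_v|$ and $\sum_v\mathbb E[F_v\operatorname{sign}F_v^0]$ then equal
$$\Gamma(x)+O\bigl(\Lambda m(p\sqrt m+1)\bigr)=\Gamma(x)+O(\Lambda^{-1/2}U)+o(U).\tag{4}$$

**Faults reduce $\Gamma$.** The quantity $V_1(x)$ is the number of singletons plus four times the number of pairs in $\mathcal F_1$ on which $x$ agrees. So all valid $x$ share the same values $V_1^*$, $V_2^*$ and $\Gamma^*$. They satisfy $V_2^*/2=|W|\le V_1^*=O(m)$.

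Let $f$ count the $u\in X$ with $x_{u'}=x_u$. By (1),
$$V_1(x)\le V_1^*-8\,\mathrm{faults}(x)+4\Delta f,\qquad V_2(x)=V_2^*-4f .$$
Bound each square root by its tangent at $V_i^*$. The terms in $f$ have nonpositive sum, because $|Y_2|=2\Delta|Y_1|$ and $\sqrt{V_2^*}\le2\sqrt{V_1^*}$. Since $\sqrt{pm}=\Lambda^{-3/4}\sqrt M$, we obtain
$$\Gamma(x)\le\Gamma^*-c\,\Lambda^{1/4}U\cdot\mathrm{faults}(x)/m\tag{5}$$
for an absolute $c>0$.

**Concentration.** For large $M$ we have $pm\ge1$. Bernstein's inequality on each color class from A.2 shows that $F_v$ has subexponential norm $O(\sqrt{pm})$. The probes are independent, so Bernstein's inequality for subexponential variables [23] gives
$$\Pr\Bigl[\sum_v(|F_v|-\mathbb E|F_v|)>t\sqrt{pm}\Bigr]\le\exp\bigl(-c'\min\{t^2/(\Lambda m),\,t\}\bigr).$$
Take $t$ to be a large constant times $\sqrt\Lambda\,m$, and take a union bound over the $2^{O(m)}$ choices of $x$. With probability $1-2^{-m}$, all these deviations are $O(\Lambda^{-1/4}U)$.

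Now fix $\Lambda$ so large that this error and the error in (4) sum to at most $U/4$ for large $M$, and so that $c\Lambda^{1/4}\eta\ge K$. Part 1 follows from (5). Also $\Gamma^*=O(\Lambda^{1/4}U)$.

For Part 2, take $z_v=\operatorname{sign}F_v^0$, breaking ties arbitrarily. By (4), $Q_{\rm pub}$ has mean at least $\Gamma^*-U/4$. Its variance is $O(\Lambda m\cdot pm)=o(U^2)$. The variance of $F_v^0$ tends to infinity, so the independent signs $z_v$ have mean $o(1)$ by the Berry–Esseen theorem. Chebyshev's inequality gives both conclusions. ∎

### A.5 Proof of Lemma 6

Treat the public links as public coins. Information is measured in nats under the null.

**Privacy limits information.** Fix the public links and all addresses but one. Let $P_\omega$ be the law of $\Pi$ when the remaining address is $\omega$, and let $\bar P$ be the average of these laws. Changing an address changes two pairs, so
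$$P_\omega(\mathcal E)\le e^{2\epsilon}\bar P(\mathcal E)+\delta',\qquad\delta'=(1+e^\epsilon)\delta\le\frac1{2s}.$$
Apply this to the event $dP_\omega/d\bar P>2e^{2\epsilon}$. It shows that the event has $P_\omega$-probability at most $2\delta'\le1/s$. The density is always at most $2^s$. Hence $\mathrm{KL}(P_\omega\|\bar P)\le2\epsilon+2$.

The $2rM$ addresses are independent. Their mutual information with $\Pi$ is therefore at most the sum, over addresses, of the information about one address given all the others. This is at most $2rM(2\epsilon+2)$.

Let $a_\kappa,b_\kappa$ be the labels of $g_\kappa^1,g_\kappa^2$. The $2Ms$ labels are independent, and $\Pi$ depends on the vectors only through the addresses. So
$$\frac1{Ms}\sum_\kappa\bigl(I(a_\kappa;\Pi)+I(b_\kappa;\Pi)\bigr)\le\frac{4qm(2\epsilon+2)}s.\tag{6}$$

**Detection needs information.** Fix $\kappa$ and write $a,b$ for its labels. Planting at $\kappa$ has density $\varphi(a+b)$ with respect to the null, where $\varphi(\cdot)=2^k\Pr[Aw+e=\cdot\,]$. The Fourier coefficients of $\varphi$ are
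$$\hat\varphi(u)=\mathbf 1[A^\top u=0]\,(1-2\nu)^{|u|}.$$
Thus $\hat\varphi(0)=1$, and all others are at most $e^{-2\nu\beta k}$.

Under the null, the servers' inputs are independent. They remain so given $\Pi$, because the likelihood of a transcript is a product of one factor per server. Let $\pi_1,\pi_2$ be the posterior laws of $a,b$. The planted law of $\Pi$ has density
$$\mathcal L=\sum_{a,b}\pi_1(a)\pi_2(b)\varphi(a+b)$$
with respect to its null law.

Obtain $f_i$ from $\pi_i$ by replacing all values above $2^{-k}e^{\nu\beta k}$ with zero. Then $2^k\|f_i\|_2^2\le e^{\nu\beta k}$. Since $\varphi\ge0$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\mathcal L\ge\|f_1\|_1\|f_2\|_1-e^{-2\nu\beta k}\,2^k\|f_1\|_2\|f_2\|_2\ge\|f_1\|_1\|f_2\|_1-e^{-\nu\beta k}.$$

The variable $\ln(2^k\pi_1(a))$ has mean $I(a;\Pi)$. Its negative part has mean at most $1$, because $\ln t\le t$. Markov's inequality gives
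$$\mathbb E(1-\|f_1\|_1)\le\frac{I(a;\Pi)+1}{\nu\beta k},$$
and likewise for $f_2$. The total variation distance is thus
$$\mathbb E(1-\mathcal L)_+\le\frac{I(a;\Pi)+I(b;\Pi)+2}{\nu\beta k}+e^{-\nu\beta k}.$$
Averaging over $\kappa$ and using (6) bounds the distance by $O((1+\epsilon)/s)+o(1)$. ∎

### A.6 Proof of Proposition 2

Put $\tau=\Gamma^*+(\theta+\frac12)U$. By Lemmas 4 and 5, outside an event of probability $2^{-\Omega(m)}$,

- every score is at most $\tau$ under the null, and
- every score is at most $\tau+KU$ under the planted distribution.

Under the planted distribution, the same lemmas give, with probability $1-o(1)$, an assignment with score at least $\tau+\frac94U$ and block sums $o(m)$. Balancing it changes $o(m)$ signs. By Lemma 3 this costs $o(m^{3/2})=o(U)$. So $Q^*\ge\tau+2U$ with probability $1-o(1)$.

Negating $z$ preserves balance and negates $Q$, so $Q^*\ge0$ always. Hence $\mathbb EQ^*\ge\tau+2U-o(U)$.

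Now extend the protocol. After $\hat\sigma$ is output, each server announces its part of $Q_{\rm sec}(\hat\sigma)$ plus $\mathrm{Lap}(1)$ noise. The extended protocol is $(\epsilon+1,\delta_0)$-private. Its transcript and the public links give an estimate of $Q(\hat\sigma)$ that is accurate to $o(U)$ with probability $1-o(1)$.

Choose $s$ and $\delta_0$ from Lemmas 3 and 6, with parameters $\epsilon+1$ and $\zeta=\min\{1/20,1/(4K)\}$. Under the null, the estimate exceeds $\tau+U/4$ with probability $o(1)$. So under the planted distribution,
$$\Pr[Q(\hat\sigma)>\tau+U/2]\le\zeta+o(1).$$
This proves the probability bound. Since $|Q|\le d^2$ always, it also gives $\mathbb EQ(\hat\sigma)\le\tau+U/2+K\zeta U+o(U)\le\tau+U$, which proves the bound on the mean. ∎

### A.7 Proof of Lemma 7

Write $N=hd$. A tree is *canonical* if its root has two sides of the following form. Each side starts from a tree on $B_+$ or on $B_-$, and vertices of $S$ are attached above it one at a time.

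**Step 1.** *From any tree $T$, without looking at the links, we can build a canonical tree $T^\circ$ with $\mathcal C_G(T)\le\mathcal C_G(T^\circ)+LN/8$.*

Take the lowest node of $T$ with more than $3n/4$ leaves. Let $I_1,I_2$ be the leaf sets of its children, and let $I_0$ contain the remaining vertices. Put $a_i=|B_+\cap I_i|$ and $b_i=|B_-\cap I_i|$, numbering the children so that $a_1\ge a_2$. Let $t=|I_0|+a_2+b_1$.

Since $|I_0|<n/4\le0.6L$, both $a_1+a_2$ and $b_1+b_2$ are at least $0.4L$. In particular $a_1\ge0.2L$. Considering the cases $b_2\ge0.2L$ and $b_1\ge0.2L$ gives
$$a_1b_1+a_2b_2\ge0.1L(a_2+b_1).$$

In a canonical tree, every anchor link has $n$ leaves below its common ancestor. In $T$, at least $0.16L^2$ anchor links fall short of $n$ by at least $|I_0|$. Also, $a_1b_1+a_2b_2$ of them fall short by at least $n/4\ge L/2$. So on the anchor links, $T$ is worse than any canonical tree by at least $tL^2/(40h)$.

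Each of $I_1,I_2$ contains at most $L+t$ anchors. In each, walk down to a leaf, always entering a child with at least as many anchors as its sibling. The final leaf and the subtrees left behind are the *pieces*. Each piece contains at most $(L+t)/2$ anchors. Let $S_1,S_2,\dots$ be their intersections with $S$, from bottom to top.

Build $T^\circ$ by attaching $S\cap I_1$ above $B_+$ in this order, followed by $S\cap I_0$. Attach $S\cap I_2$ above $B_-$ in the same way. For a link inside $S$, the excess $|T[u\vee v]|-|T^\circ[u\vee v]|$ is bounded as follows.

- For a link touching $I_0$, it is at most $n$. There are at most $td$ such links.
- For a link between $I_1$ and $I_2$, it is at most $0$.
- For a link from $S_j$ to an earlier piece on the same side, it is at most $t+|S_j|$. There are at most $d|S_j|$ such links.
- For a link inside $S_j$, it is at most $(L+t)/2+N-L\le t-L/4$.

The set $S$ is partitioned into $8h$ cliques, so $S_j$ spans at least $|S_j|^2/(16h)-|S_j|/2$ links. The total excess is therefore at most
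$$td(n+N)+\sum_{\text{pieces}}\Bigl(d|S_j|^2-\frac{L|S_j|^2}{64h}+\frac{L|S_j|}8\Bigr)\le\frac{tL^2}{40h}+\frac{LN}8,$$
using $d=N/h$ and $L\ge200N$. This proves Step 1.

Let $\sigma_i$ record the sides that $T^\circ$ assigns to the vertices of $H_i$. This is the map in the lemma.

**Step 2: comparing canonical trees.** Let $T'$ be canonical, with side assignments $\sigma'_i$ and restriction $T'_S$ to $S$. For $u,v\in S$,
$$|T'[u\vee v]|=L+L\cdot\mathbf 1[u,v\text{ on different sides}]+|T'_S[u\vee v]| .$$
Put $\bar G=\mathbb EG$. It follows that
$$\mathcal C_G(T')=\mathcal C_{\bar G}(T')+c_G+\frac L2\sum_iQ_i(\sigma'_i)+\mathcal C_{G-\bar G}(T'_S),\tag{7}$$
where $c_G$ does not depend on $T'$. By Lemma 1, the last term has absolute value at most $(2L/\Lambda')\,d^{3/2}\sum_i\mathrm{disc}(H_i)$.

Similarly, $\mathcal C_{\bar G}(T')$ is a constant, minus $\frac L4\sum_i\mu(\sigma'_i)^\top P\mu(\sigma'_i)$, plus a term in $[0,Nhd^2/2]$. Fix a canonical tree that maximizes $\mathcal C_{\bar G}$, and let $\mu_i$ be its block sums on copy $i$. Comparing it with a balanced canonical tree and using Lemma 3 gives
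$$\sum_i\|\mu_i\|_2^2\le\frac{4hd^2}{p\Lambda'} .$$
Put $f_i=\|\mu_i\|_1/2$. By Hölder's inequality, $\sum_i\sqrt{f_i}=O(h\sqrt d\,(p\Lambda')^{-1/4})$.

Permuting vertices within blocks leaves $\bar G$ unchanged. So some canonical maximizer $T^*$ of $\mathcal C_{\bar G}$ differs on each copy $i$ from a best balanced assignment in only $f_i$ signs. Its score on that copy is at least $Q_i^*-O(\mathrm{disc}(H_i)\,d\sqrt{f_i})$.

Apply (7) to $T^*$ and $T^\circ$. Use $\mathrm{OPT}(G)\ge\mathcal C_G(T^*)$, $\mathcal C_{\bar G}(T^*)\ge\mathcal C_{\bar G}(T^\circ)$ and Step 1. This gives the lemma with $\lambda_i=O(d\sqrt{f_i}+d^{3/2}/\Lambda')$. ∎

### A.8 Proofs of Theorems 1 and 2

Fix $\epsilon$, and take $s,\delta_0$ from Proposition 2. The constants below may depend on $\epsilon$. We have $U=\Theta(d^{3/2})$, and every large number is within a constant factor of an available value of $d$.

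Choose $\Lambda'$ so large that $\sum_i\lambda_i$, multiplied by the constant in Lemma 3, is at most $hU/8$.

We may assume that $n$ is even. Adding an isolated user changes the value of each tree by at most the total weight. In the instances below, that weight is $O(nd)=o(n^2\sqrt d)$.

**Theorem 1(a).** Take $h=1$, the largest available $d\le n/(2\Lambda'+1)$, and $L=(n-d)/2$. A private protocol for $G$, followed by the map of Lemma 7, is a private protocol for $H$. By Proposition 2 and Lemmas 3 and 7, with probability at least $0.9$ its loss is at least
$$\frac L2\Bigl(U-\frac U8-d\Bigr)=\Omega(n^{5/2}).$$
By averaging, this holds for some fixed graph. Complementing gives the minimization version.

**Theorem 1(b).** Let $j=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. By group privacy, running an $(\epsilon,\delta)$-private protocol on $jG$ is $(1,3j\delta)$-private in $G$. Losses scale by $j$. Apply (a) with privacy parameter $1$, which is possible when $\delta\le\delta_0\epsilon/3$.

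**Theorem 2.** By the same scaling, it suffices to treat $\epsilon=1$. For an available $d\le n/(2\Lambda'+1)$, put
$$h=\Bigl\lfloor\frac n{(2\Lambda'+1)d}\Bigr\rfloor,\qquad L=\frac{n-hd}2 .$$
For each $i$, sampling the other copies with public coins turns the protocol into a private protocol for $H_i$ alone. So $\mathbb E[Q_i^*-Q_i(\sigma_i)]\ge U/2$ by Proposition 2. Lemma 7 then gives expected loss at least $LhU/8\ge c_1n^2\sqrt d$.

The total weight of $G$ is at most $L^2/h+hd^2=O(nd)$, so $\mathrm{OPT}(G)\le c_2n^2d$. Therefore
$$\alpha\ge c_1n^2\sqrt d-\gamma c_2n^2d .$$
Take the largest available $d$ below both $n/(2\Lambda'+1)$ and $(c_1/(2c_2\gamma))^2$. It is large enough when $n\ge n_0$ and $\gamma\le\gamma_0$. This gives $\alpha=\Omega(n^2\min\{\sqrt n,1/\gamma\})$. ∎
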